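# Sharp lower bounds for two-mode minimum time problems with higher order state constraints, and the case of an electric vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cots studied the minimum time problem of an electric vehicle after replacing the two modes of its motor by an interval of controls. We determine how much time is lost when only the two modes and $N$ switchings are allowed. For a single-input affine system, we assume that the convexified problem has a unique solution, that it is normal with a uniquely determined adjoint vector on its boundary arcs, that these arcs are nonsaturated with positive multipliers, and that the control is bang-bang elsewhere (geometric chattering is allowed). Then $N^k$ times the loss has an explicit limit. A boundary arc of order $m$ has exponent $m$ if a certain bracket distribution is involutive and exponent $2$ otherwise, and $k$ is the least exponent present. For the vehicle, with a current bound of 150 A and a speed bound between 10 and 60 km/h, we prove without further assumptions that the loss is $P/N+P'/N^{4/3}+o(N^{-4/3})$, with explicit $P,P'>0$.

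**Keywords.** Geometric optimal control; state constraints; relaxation; perfect splines; electric car.

## Introduction

The motor of the electric car studied by Cots [4] has two modes, $u=\pm1$. With the parameters of that article, the dynamics in SI units is
$$\dot j=\beta\,(u-U(j,v)),\qquad \dot v=j-D(v),\tag{1}$$
$$\beta=\tfrac{1080}{11},\qquad U(j,v)=\tfrac{11}{1800}j+\tfrac3{55}v,\qquad D(v)=0.2943+0.0020688\,v^2 .$$
Here $v$ is the speed and $j$ is $9/275$ times the current. The bound on the current is a state constraint of order 1, and the bound on the speed is one of order 2. Since the motor switches very fast, Cots takes $u\in[-1,1]$. His trajectories contain boundary arcs with $|u|<1$, which the two modes cannot follow exactly. We ask how closely a motor that switches $N$ times can approach the convexified minimum time while respecting every constraint.

Earlier work mostly gives upper estimates. Sum-up rounding approximates the state to first order in the grid size [10], and it was applied to this car in [11]. The rounding error under a limit on the number of switchings is estimated in [12]. Convergence of total variation regularizations, with rates in the Fuller case, is proved in [3]. We know of no earlier determination of the loss for constraints of order at least 2.

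Theorem 1.1 gives the exact asymptotics for constraints of every order, under the assumptions summarized in the abstract. No second-order sufficient condition is needed. In the involutive case, which includes linear systems, order $m$ gives the rate $N^{-m}$. At orders $m\ge3$, a nonzero bracket $H_{101}$ lowers the rate to $N^{-2}$. At order 2, the constant combines $H_{001}$ and $H_{101}$, and its sign gives a sharp necessary condition of Legendre–Clebsch type. In the car, two orders compete for the same switchings, and Theorem 5.1 shows that this produces a term in $N^{-4/3}$.

We borrow two ideas. The extremal property of equidistant nonsymmetric perfect splines is due to Babenko [2]. We prove the version we need by the translation argument of Zhensykbaev and Pinkus, see [9]. The use of a periodic pattern with a slowly varying period is familiar from the theory of microstructures [1].

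Section 1 states the general result. Section 2 treats the chain of integrators, and Section 3 the nonlinear system. Section 4 proves the general result and gives examples. Section 5 returns to the vehicle.

## 1. The two-mode problem and its convexification

### 1.1. Preliminaries

Consider, with smooth data on $\mathbb R^d$ and finitely many constraints $c_i$, the problem
$$\min T,\quad \dot x=F(x,u):=F_0(x)+uF_1(x),\quad |u|\le1,\quad c_i(x)\le0,\quad x(0)=x_0,\quad b(x(T))=0\in\mathbb R^r.$$
Trajectories satisfying these conditions are *admissible*. Let $(\bar x,\bar u,\bar T)$ be a solution. A *two-mode* control is piecewise constant with values $\pm1$. We write $T_N$ for the infimum of $T$ over admissible two-mode controls with at most $N$ switchings.

As in [4], $F_{01}=dF_1\,F_0-dF_0\,F_1$, $F_{101}=[F_1,F_{01}]$, $H_{101}=\langle p,F_{101}\rangle$, and so on. A *multiplier* consists of $\lambda\in\mathbb R^r$ and measures $\mu_i\ge0$ carried by $\{c_i(\bar x)=0\}$, such that the solution of
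$$dp=-p\,\partial_xF(\bar x,\bar u)\,dt+\sum c_i'(\bar x)\,d\mu_i,\qquad p(\bar T^+)=\lambda b'(\bar x(\bar T)),$$
satisfies $\bar uH_1=|H_1|$ almost everywhere. It is *normal* if $H=\langle p,\dot{\bar x}\rangle$ has positive mean, and *normalized* if this mean is 1.

A boundary arc of a constraint $c$ has *order* $m$ if, near the arc, $F_1F_0^jc\equiv0$ for $j<m-1$ and $\beta:=F_1F_0^{m-1}c\ne0$. We put
$$u_c=-F_0^mc/\beta,\qquad s=\operatorname{sign}\beta,\qquad a=su_c .$$
If $|u_c|<1$, the measure $\mu$ has a smooth density $\eta$ inside the arc (Lemma 3.1). Its sign is opposite to the convention of [4].

The arc is *involutive* if $\operatorname{Span}(F_1,\operatorname{ad}F_0\cdot F_1,\dots,\operatorname{ad}^{m-1}F_0\cdot F_1)$ is involutive near it. This holds if $m=1$, if the system is linear, and for the speed constraint in (1). The *exponent* of the arc is $m$ if it is involutive, and 2 otherwise. Let $k$ be the least exponent of the boundary arcs of $\bar x$, and let $\Gamma$ be the union of the time intervals of those with exponent $k$.

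### 1.2. Assumptions

- **(A₁)** The optimal control is unique, and the admissible trajectories of duration at most $\bar T+1$ stay in a bounded set.
- **(A₂)** Every nonzero multiplier is normal. The normalized ones form a nonempty bounded set and give the same $p$ inside the boundary arcs.
- **(A₃)** There are finitely many boundary arcs, at least one, on disjoint closed intervals. On each, exactly one constraint is active, it has an order, $|u_c|<1$, and $\eta>0$ almost everywhere.
- **(A₄)** Outside the boundary arcs, two-mode controls with $n$ switchings approximate $\bar u$ in $L^1$ within $o(n^{-k})$.

Assumption (A₂) holds if the multiplier is normal and unique up to a factor. Assumption (A₄) excludes singular arcs. It allows switchings that accumulate geometrically, as happens at junctions of order 3 in [13].

### 1.3. Main result

For $|a|<1$, an *$a$-spline* is a $C^{m-1}$ function whose $m$-th derivative is piecewise constant with values $a\pm1$. Its *knots* are the jumps of that derivative. Let $\phi$ be the 2-periodic $a$-spline with two knots per period and minimum 0, and let $K_m(a)$ be its mean. In terms of the 1-periodic Bernoulli functions,
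$$K_m(a)=\frac{2^{m+1}}{(m+1)!}\max_y\Big(B_{m+1}(y)-B_{m+1}\big(y-\tfrac{1-a}2\big)\Big).$$
In particular, $K_1(a)=(1-a^2)/2$ and $K_2(a)=(1-a^2)(3+a)/24$. Using a normalized multiplier, define along the boundary arcs
$$w=\begin{cases}\eta\,|\beta|\,K_m(a)&\text{on involutive arcs},\\[3pt] \dfrac{1-a^2}{24}\big((3+a)\,sH_{001}+(1+3a)H_{101}\big)&\text{on the others}.\end{cases}$$

**Theorem 1.1.** *Assume* (A₁)–(A₄).

i) *On every boundary arc, $w\ge0$.*

ii) *With $\Omega(I)=\int_{I\cap\Gamma}w^{1/(k+1)}dt$,*
$$\lim_{N\to\infty}N^k\,(T_N-\bar T)=\Omega(\Gamma)^{k+1}.$$

iii) *Suppose $\Omega(\Gamma)>0$. Admissible two-mode controls with at most $N$ switchings and duration $T_N+o(N^{-k})$ have $N\,\Omega(I)/\Omega(\Gamma)+o(N)$ switchings in each interval $I$.*

We shall use two standard interpolation inequalities. If $f^{(m)}$ is bounded and $\int|f|\le M$ on an interval of length at least $M^{1/(m+1)}$, then
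$$f^{(j)}=O\big(M^{(m-j)/(m+1)}\big),\qquad j<m.\tag{2}$$
On an interval of length at least $1/\Lambda$,
$$\Lambda^{2(j-i)}\int (f^{(i)})^2\le C\int (f^{(j)})^2+C\Lambda^{2j}\int f^2,\qquad i\le j.\tag{3}$$

## 2. Analysis of the chain of integrators

Fix $m$ and $a$, and write $K=K_m(a)$. The *jet* of $g$ is $(g,\dots,g^{(m-1)})$. We recall two classical facts.

**(M)** If $g^{(m)}\in[a-1,a+1]$ on an interval, some $a$-spline with at most $m$ knots has the same jets at both ends. To see this, fix the moments of $g^{(m)}$ of degree less than $m$ and maximize the moment of degree $m$. For a maximizer, $g^{(m)}-a$ is the sign of a nonzero polynomial of degree at most $m$.

**(V)** The final jet of an $a$-spline is a locally invertible function of any $m$ of its knots, because the Jacobian is of Vandermonde type.

### 2.1. Lower bounds

Put $\Psi_R(y)=\max(y,-Ry)$, and let $K^R$ be the least mean of $\Psi_R(\phi+y)$ over $y\in\mathbb R$. Then $K^R\to K$ as $R\to\infty$.

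**Lemma 2.1.** *An $L$-periodic $a$-spline $g$ with at most $n$ knots per period satisfies $\int_0^L\Psi_R(g)\ge K^RL^{m+1}/n^m$.*

*Proof.* Approximate $\Psi_R$ uniformly by smooth strictly convex functions $\Psi$. By compactness, $\int\Psi(g)$ has a minimizer $g$, with knots $\tau_j$. We show that $\tau_{j+2}-\tau_j$ is constant. Then $g$ is a translated and rescaled copy of $\phi$ plus a constant, and the lemma follows by homogeneity of $\Psi_R$.

Varying the additive constant gives $\int\Psi'(g)=0$, so $\Psi'(g)=G^{(m)}$ for a periodic $G$. Moving two knots while keeping $\int g^{(m)}=0$ shows that $G$ has the same value at all knots. We take this value to be 0.

Let $S$ count sign changes per period. By Rolle's theorem, $S(G')\le S(G^{(m)})\le S(g^{(m)})$. Also, $G$ vanishes on no interval. Hence $G$ changes sign at every knot and has no other zero. Replacing $G$ by $-G$ if necessary, it has the sign of $g^{(m)}$.

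Let $h=\min(\tau_{j+2}-\tau_j)$ and $\Delta f=f(\cdot+h)-f$. Since $\Psi'$ is increasing,
$$S(\Delta G')\le S(\Delta G^{(m)})=S(\Delta g)\le S(\Delta g^{(m)}).\tag{4}$$
Suppose the differences are not all equal. Relabel so that $\tau_{j+2}-\tau_j$ equals $h$ for $1\le j\le i$ and exceeds $h$ for $j=0$ and $j=i+1$. Then $B=(\tau_2-h,\tau_{i+1})$ is a maximal interval on which $\Delta g^{(m)}=0$, and $\Delta g^{(m)}$ changes sign across $B$ only if $i$ is even. Thus $B$ contributes less than $i$ to $S(\Delta g^{(m)})$.

On the other hand, $\Delta G$ has the $i$ zeros $\tau_1,\dots,\tau_i$ in $B$. It vanishes on no subinterval of $B$. Otherwise the polynomial $\Delta g|_B$ would vanish, so $\Delta G|_B$ would be a polynomial and would vanish too. This is impossible because $\tau_{i+1}+h$ is not a knot.

Wherever $\Delta g^{(m)}\ne0$, the function $\Delta G$ has the same sign as $\Delta g^{(m)}$. So $\Delta G$ has more than $S(\Delta g^{(m)})$ zeros separated by points where it is nonzero. By Rolle's theorem, this contradicts (4). ∎

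**Lemma 2.2.** *For each $\delta>0$ there are $\delta_1>0$ and $n_0$ with the following property. Let $g\ge0$ on an interval of length $\ell$, with $|g^{(m)}-a+u|\le\delta_1$ for a two-mode control $u$ having at most $n$ switchings, $n\ge n_0$. Then $\int g\ge(K-\delta)\ell^{m+1}/n^m$.*

*Proof.* Rescale so that $\ell=n$, and cut the interval into blocks of a large fixed length $L$. By summation, it suffices to prove, for arbitrarily small $\sigma$, that a block with $n'$ switchings satisfies
$$\int g+mKn'\ge\big((m+1)K-O(\sigma)\big)L.\tag{5}$$
On the block, $g$ is within $2\delta_1L^m$ of a nonnegative $a$-spline. Since $\delta_1$ is chosen after $L$, we may assume that $g$ is such a spline. We may also assume $\int g\le(m+1)KL$.

The first and last pieces of length $\sigma L$ each contain a unit interval on which $\int g\le C/\sigma$. By (2), the jets there are bounded independently of $L$. Keep $g$ between these two places, and join its last jet to its first by Hermite interpolation on a long interval, followed by (M). The length, the number of knots and the size of the added piece are bounded independently of $L$.

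We obtain a periodic spline of period $L'\ge(1-2\sigma)L$ with $n''\le n'+O(1)$ knots. Lemma 2.1 and convexity give
$$\int g+O(1)\ge K^RL'^{\,m+1}/n''^{\,m}\ge K^R\big((m+1)L'-mn''\big).$$
Since $K^R\le K$, choosing $R$ large and then $L$ large proves (5). ∎

### 2.2. A nearly extremal pattern

**Lemma 2.3.** *For each $\delta>0$ there is an $a$-spline $g\ge-\delta$ on some interval $[0,L]$, with zero jets at both ends and between $m$ and $(1+\delta)L-1$ knots, such that the means of $g$ and $(g^{(m-1)})^2$ are within $\delta$ of $K$ and $(1-a^2)^2/12$ respectively.*

*Proof.* These two numbers are the corresponding means for $\phi$. Let $\chi$ increase slowly from 0 to $1-\sigma$, with $\sigma$ small. Then $(\chi\phi)^{(m)}\in[a-1,a+1]$. Applying (M) on short intervals gives a spline close to $\chi\phi$ with the same end jets. By (V), moving the next $m$ knots of $\phi$ by $O(\sigma)$ takes the jet of $(1-\sigma)\phi$ to that of $\phi$. Follow $\phi$ for a very long time, then return to the zero jet by the same steps in reverse order. ∎

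## 3. Geometric analysis near the boundary arcs

### 3.1. Normal form and cost of an oscillation

Along a boundary arc put $\xi_j=F_0^jc$ for $j<m$. On involutive arcs let $e=|\xi_0|$ and $\kappa=0$. On the others let $e=|\xi_0|+|\xi|^2$ and $\kappa=H_{101}/(2\beta^2)$. For a trajectory close to $\bar x$ on an interval $I$, define
$$\mathcal L(I)=\int_I\big(-\eta\,\xi_0+\kappa\,\xi_{m-1}^2\big)\,dt .$$
In this and similar integrals, $\eta$, $\kappa$, $\beta$ and $a$ are evaluated along the reference extremal.

**Lemma 3.1.** *Near each point of a boundary arc there are coordinates $(\xi,z)$ in which*
$$\dot\xi_j=\xi_{j+1}\ \ (j<m-1),\qquad \dot\xi_{m-1}=\beta(x)(u-u_c(x)),\qquad \dot z=Z(\xi,z),$$
*with $Z(\xi,z)-Z(0,z)=O(e)$, and such that the following holds.*

i) *Inside the arc, $p=q\,dz$ and $d\mu=\eta\,dt$, with $\eta=q\,\partial_{\xi_0}Z$.*

ii) *Consider trajectories converging uniformly to $\bar x$ on intervals $I$ of length bounded below. Let $z^-$ and $z^+$ solve $\dot z=Z(0,z)$ and agree with $z$ at the left and right end of $I$ respectively. Then, uniformly on $I$,*
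$$z^+-z^-=O\Big(\int_Ie\Big),\qquad q\,(z^+-z^-)=-\mathcal L(I)+o\Big(\int_Ie\Big).$$

*Proof.* Choosing $z$ with $F_1z=0$ gives the usual normal form [7]. In the involutive case, take for $z$ first integrals of the whole distribution. The fields $\operatorname{ad}^iF_0\cdot F_1$, $i\le m-2$, then annihilate $Z=F_0z$ and span $\partial_{\xi_1},\dots,\partial_{\xi_{m-1}}$. Hence $Z=Z(\xi_0,z)$. In the other case, replace $z$ by $z-\xi_{j-1}\partial_{\xi_j}Z(0,z)$, successively for $j=m-1,\dots,1$. In both cases, $\partial_{\xi_j}Z(0,z)=0$ for $j\ge1$.

i) Write $p=\sum\pi_jd\xi_j+q\,dz$. Since $|u_c|<1$, we have $\pi_{m-1}=0$. The adjoint equations then give $\pi_{m-2}=\dots=\pi_0=0$, the formula for $\mu$, and $\dot q=-q\,\partial_zZ$.

ii) Gronwall's lemma gives $z-z^\pm=O(\int e)$. By the equation for $q$, the quantity $q(z^+-z^-)$ is constant up to $o(\int e)$, and it equals $\int_Iq\,(Z(\xi,z)-Z(0,z))$ with the same error. This settles the involutive case.

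In the other case, expand $Z$ to second order. Since $\int\xi_0^2=o(\int e)$, inequality (3) gives $\int\xi_j^2=o(\int e)$ for $j<m-1$. The only quadratic term that remains is $\frac12q\,\partial^2_{\xi_{m-1}}Z\,\xi_{m-1}^2$. Finally, $F_{101}=-\beta^2\partial^2_{\xi_{m-1}}F_0$ modulo $F_1$ and $F_{01}$, both of which $p$ annihilates. Hence $\frac12q\,\partial^2_{\xi_{m-1}}Z=-\kappa$. ∎

Differentiating $H_{01}=0$ shows that $H_{001}+u_cH_{101}$ equals $\eta\beta$ if $m=2$, and 0 if $m\ge3$. On a noninvolutive arc we therefore have
$$w=\kappa\,\frac{\beta^2(1-a^2)^2}{12}+\mathbf 1_{m=2}\;\eta|\beta|K_2(a).\tag{6}$$

The next lemma uses neither optimality nor multipliers.

**Lemma 3.2.** *Let $J$ be a compact interval in a boundary arc with $|u_c|<1$, and let $f>0$ be continuous. Suppose admissible two-mode trajectories converge uniformly to $\bar x$ on $J$ and have at most $n\to\infty$ switchings there. Then*

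i) $\displaystyle\liminf n^m\int_Jf|\xi_0|\ge\Big(\int_J\big(f|\beta|K_m(a)\big)^{1/(m+1)}\Big)^{m+1}$,

ii) $\displaystyle\liminf n^2\int_Jf\xi_{m-1}^2\ge\Big(\int_J\big(f\beta^2(1-a^2)^2/12\big)^{1/3}\Big)^3$.

*Proof.* Cut $J$ into finitely many intervals, of lengths $\ell_i$, on which the coefficients are nearly constant. Let $n_i$ be $\sqrt n$ plus the number of switchings in the $i$-th one. For i), apply Lemma 2.2 to $-\xi_0/|\beta|$, with $\beta$ frozen, and use Hölder's inequality in the form
$$\sum A_i^{m+1}/n_i^m\ge\Big(\sum A_i\Big)^{m+1}\Big/\Big(\sum n_i\Big)^m.\tag{7}$$

For ii), the slopes of $\xi_{m-1}$ have absolute values close to $|\beta|(1\mp a)$. Since $\xi_{m-1}\to0$, they occupy fractions close to $(1\pm a)/2$ of the interval, each in at most $n_i/2$ pieces. A piece of length $\ell$ with slope at least $\alpha$ in absolute value contributes at least $\alpha^2\ell^3/12$ to $\int\xi_{m-1}^2$. By convexity, the total is at least $\beta^2(1-a^2)^2\ell_i^3/(12n_i^2)$, up to a factor arbitrarily close to 1. Apply (7) with exponent 2. ∎

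### 3.2. Correction of approximate trajectories

Both halves of the proof produce trajectories with small jumps. The next lemma removes the jumps at a cost given by the adjoint vector.

**Lemma 3.3.** *There is a constant $C$ with the following property. Let $t_l$ be finitely many times in boundary arcs, and let $\omega_l$ be tangent to the active constraint at $\bar x(t_l)$. Let $\delta>0$, $\varepsilon_N\to0^+$ and $\theta_N\to1$. Suppose that, on $[0,\bar T]$, $y_N\to\bar x$ uniformly, $|u_N|\le1$, $u_N\to\bar u$ weakly, $b(y_N(\bar T))=0$, $c_i(y_N)\le\delta\varepsilon_N$, and*
$$\Big|y_N(t)-x_0-\theta_N\int_0^tF(y_N,u_N)-\varepsilon_N\sum_{t_l\le t}\omega_l\Big|\le\delta\varepsilon_N .$$
*Then, for large $N$, there is an admissible trajectory of duration $\theta_N\bar T+\varepsilon_N\tau$, where $\tau=\sum p(t_l)\omega_l+C\delta$. Up to a linear change of time, its control is obtained by setting $u_N$ equal to $1$ or $-1$ on a number of intervals independent of $N$.*

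*Proof.* Let $\mathcal K$ be the convex cone generated by the functions $u-\bar u$ with $|u|\le1$. For $v\in\mathcal K$, define $\zeta_v$ by
$$\zeta_v(t)=\int_0^t\Big(\partial_xF(\bar x,\bar u)\,\zeta_v+vF_1(\bar x)+\frac\tau{\bar T}\dot{\bar x}\Big)-\sum_{t_l\le t}\omega_l .$$
By tangency, $c_i'\zeta_v$ is continuous near the active set of $c_i$.

*Needle variations.* Divide $[0,\bar T]$ into $M$ equal cells. On a cell where $\int v>0$, replace $u_N$ by 1 on the shortest initial segment that raises its integral by $\varepsilon_N\int v$. This is possible for large $N$, because $\int(1-\bar u)>0$ on that cell. Proceed symmetrically where $\int v<0$. The new control $u'$ depends continuously on $v$ in $L^1$.

Let $x$ solve $\dot x=(\theta_N+\varepsilon_N\tau/\bar T)F(x,u')$ from $x_0$. By Gronwall's lemma, $(x-y_N)/\varepsilon_N$ is bounded. Subtract the equation for $\zeta_v$ from its integral equation. Weak convergence of $u_N$ leaves a forcing term of size at most $\delta+O(1/M)+o(1)$. So, for $M$ and then $N$ large,
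$$c_i(x)\le\varepsilon_N(c_i'\zeta_v+C_1\delta),\qquad \big|b(x(\bar T))/\varepsilon_N-b'\zeta_v(\bar T)\big|\le C_1\delta.\tag{8}$$
Here $C_1$ depends only on the problem, and (8) holds uniformly for $v$ in any polytope in $\mathcal K$.

*Separation.* We claim that, for a suitable $C$, the convex set
$$\mathcal S=\{b'\zeta_v(\bar T):\ v\in\mathcal K,\ \ c_i'\zeta_v<-C_1\delta\text{ on the active sets}\}$$
contains the closed ball of radius $R=rC_1\delta$ about 0. Otherwise some unit covector $\lambda_0$ is at most $R$ on $\mathcal S$. The strict inequalities $c_i'\zeta_v<-C_1\delta$ and $\lambda_0b'\zeta_v(\bar T)>R$ then have no common solution. The Hahn–Banach theorem gives $(\lambda,\mu)\ne0$, with $\mu_i\ge0$ carried by the active sets, such that
$$\lambda b'\zeta_v(\bar T)-\sum\int c_i'\zeta_v\,d\mu_i\le R\,(|\lambda|+\|\mu\|),\qquad v\in\mathcal K.$$
Integrating $d(p\zeta_v)$ shows that the left side equals $\int vH_1+\frac\tau{\bar T}\int H-\sum p(t_l)\omega_l$. As $\mathcal K$ is a cone, $\int vH_1\le0$ on $\mathcal K$, so $(\lambda,\mu)$ is a multiplier. After normalizing it, (A₂) gives $C\le rC_1\sup(|\lambda|+\|\mu\|)$. Any larger $C$ proves the claim.

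*Fixed point.* Inscribe a regular simplex in this ball. It contains the ball of radius $C_1\delta$. Choose a corresponding $v$ for each vertex and interpolate affinely. By (8), the map $y\mapsto y-b(x(\bar T))/\varepsilon_N$ sends the simplex into itself. Brouwer's theorem gives a point where $b(x(\bar T))=0$. The state constraints hold near the active sets by (8), and elsewhere by uniform convergence. ∎

## 4. Asymptotics of the minimum time

When bounded normalized jumps occur below, we pass to subsequences on which they converge. This is enough, since the argument can start from any subsequence.

### 4.1. Upper bound

Fix $\delta>0$ and a continuous function $\nu>0$ on the boundary arcs with $\int\nu<1$. For a time $t_*$ in an arc, take the pattern of Lemma 2.3 for $a(t_*)$. Start a trajectory at a time $t$ near $t_*$, from a point near $\bar x(t_*)$ with $\xi=0$. On $[0,L]$, the function
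$$G(y)=-\frac{\xi_0(t+hy)}{|\beta(t_*)|\,h^m}$$
satisfies $G^{(m)}=a(t_*)-su$, up to an error that tends to zero with $h$ and the size of the neighborhood. By (V) and Brouwer's theorem, we can move $m$ switchings of the pattern so that $\xi=0$ at time $t+Lh$, with $G$ as close to the pattern in $C^{m-1}$ as we wish.

By compactness, the arcs split into finitely many intervals $J$, on each of which one such pattern works. Fill $J$ with windows of length $Lh$, where $h\sim1/(N\nu(t_*))$, starting from $\bar x$ at the left end. Throughout $J$ we have $\xi_j=O(h^{m-j})$ and $z-\bar z=O(h)$, so the construction can be continued.

At the right end of $J$, jump back to $\bar x$. Let $k'$ be the exponent of the arc. By Lemma 3.1 and (6), the jump has size $O(N^{-k'})$, and its pairing with $p$ is
$$\mathcal L(J)+o(N^{-k'})=N^{-k'}\Big(\int_Jw\,\nu^{-k'}+O(\delta|J|)\Big).\tag{9}$$
It joins two points of $\{\xi=0\}$, so its normalized limit is tangent to the constraint. The constraint itself is violated by at most $O(\delta N^{-k'})$.

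First make this construction on one arbitrary subinterval of an arc, keeping $(\bar x,\bar u)$ elsewhere. Lemma 3.3 and the optimality of $\bar T$ show that the integral of $w\nu^{-k'}$ over that subinterval is nonnegative. This proves Theorem 1.1 i).

Now make the construction on all the arcs. Outside them, take $y_N=\bar x$ and the control given by (A₄) with $\lfloor\delta N\rfloor$ switchings. Lemma 3.3, with $\varepsilon_N=N^{-k}$, gives an admissible two-mode control. It has at most $N(\int\nu+O(\delta))+O(1)$ switchings, which is less than $N$ for small $\delta$ and large $N$. Letting $\delta\to0$,
$$\limsup N^k(T_N-\bar T)\le\int_\Gamma w\,\nu^{-k}.$$
Take $\nu$ proportional to $\mathbf 1_\Gamma w^{1/(k+1)}+\sigma$, and let $\sigma\to0$ and $\int\nu\to1$. The right side tends to $\Omega(\Gamma)^{k+1}$.

### 4.2. Lower bound

Let $x_N$ be admissible two-mode trajectories with at most $N$ switchings and durations $T_N'=\bar T+O(N^{-k})$. By (A₁) and compactness, $x_N\to\bar x$ uniformly and the controls converge weakly. Fix finitely many disjoint compact intervals $J$ in the interior of $\Gamma$, each within one chart, on which $\eta>0$ and $w>0$. We remove the oscillations on these intervals and measure the time saved.

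**Step 1: collars of small cost.** Put $\sigma=1/(5m(m+1))$, $I_0=J$ and $E_l=N^{-k}+\int_{I_l}e$. Obtain $I_{l+1}$ from $I_l$ by removing a collar of length $E_l^\sigma$ at each end. Note that $E_0\to0$.

With $\vartheta=E_0^{\sigma/2}$, stop at the first $l$ for which $E_{l+1}\ge(1-\vartheta)E_l$. Such an $l$ exists because $E_l\ge N^{-k}$. The total length removed is $O(E_0^\sigma/\vartheta)=o(1)$. Write $E=E_l$ and $I=I_{l+1}=[t',t'']$. The last two collars have length $\ell=E^\sigma$, and $\int e\le\vartheta E$ on them. With $\Lambda=\ell^{-2}$, inequality (2) gives
$$\Lambda^{2m}\sup_{I_l}|\xi|\to0.\tag{10}$$

**Step 2: removal of the oscillations.** The control is saturated, so an ordinary cutoff could violate $|u|\le1$. We use an exponential one. Fix a smooth $\psi_0$ with values in $(0,1]$, equal to $\exp y$ for $y\le-1$ and to 1 for $y\ge0$. Put $\psi=\psi_0(\Lambda(t-t'))$ on the left collar, and define $\psi$ symmetrically on the right one. Then $|\psi^{(j)}|\le C\Lambda^j\psi$.

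On the collars, keep $z$ and replace $\xi$ by the jet $\tilde\xi$ of $(1-\psi)\xi_0$. By (10),
$$\tilde\xi-\xi=o(\psi),\qquad \tilde\xi_0^{(m)}=(1-\psi)\,\xi_0^{(m)}+o(\psi).$$
The values of $\xi_0^{(m)}$ allowed by $|u|\le1$ form an interval. It contains a fixed neighborhood of 0, and its endpoints are Lipschitz in $x$. The factor $1-\psi$ thus leaves a margin proportional to $\psi$, so $\tilde\xi$ is produced by a control in $[-1,1]$. Also, $\tilde\xi_0\le0$.

The jumps at the outer ends of the collars are $O(\exp(-1/\ell))=o(E)$. By Leibniz's rule, (3) and (10), we have $\int e(\tilde\xi)\le C\int e(\xi)=o(E)$ on the collars. So the defect in the equation for $z$ has $L^1$ norm $o(E)$.

On $I$, follow $(0,z^-)$ and then $(0,z^+)$ with the control $u_c$. Place the jump at the time that becomes the midpoint of $J$ when $[0,T_N']$ is rescaled to $[0,\bar T]$. The new controls still converge weakly to $\bar u$, because $\tilde\xi_{m-1}\to0$.

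Do this for every $J$. Apply Lemma 3.1 ii), and then Lemma 3.3 with $\varepsilon_N=\sum_JE$ and arbitrary $\delta$. No admissible trajectory has duration less than $\bar T$, so
$$T_N'-\bar T\ge\sum_J\mathcal L(I)-o\Big(\sum_JE\Big).\tag{11}$$

**Step 3: positivity of $\mathcal L$.** On a noninvolutive arc, put $\kappa^*=12w/(\beta^2(1-a^2)^2)$, which is positive on $J$. We claim that
$$\mathcal L(I)\ge\int_I\kappa^*\xi_{m-1}^2-o(E).\tag{12}$$
For $m\ge3$ this is immediate, since $\kappa^*=\kappa$.

For $m=2$, the coefficient $\kappa$ may be negative. Put $g=-\xi_0\ge0$ and $\alpha_\pm=|\beta|(1\pm a)$, so that $-\alpha_--o(1)\le\ddot g\le\alpha_++o(1)$. Taylor's formula for $g(t-\dot g/\alpha_+)\ge0$ gives Glaeser's inequality [6], $\dot g^2\le(2\alpha_++o(1))g$. Hence the left side of the identity
$$(\ddot g+\alpha_-)(2\alpha_+g-\dot g^2)=2\alpha_+\alpha_-g-(2\alpha_++\alpha_-)\dot g^2+2\alpha_+\frac{d}{dt}(g\dot g)-\frac13\frac d{dt}\dot g^3\tag{13}$$
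is at least $-o(e)$.

Multiply by $\eta/(2\alpha_+\alpha_-)$ and integrate the last two terms by parts. The resulting integrals are $o(E)$. The boundary terms are $O(\vartheta E)$, by (2) on the collars. Therefore
$$\int_I\eta g\ge\int_I\frac{\eta\,(3+a)}{2|\beta|(1-a^2)}\,\dot g^2-o(E),$$
and (12) follows from (6).

In every case we now have $\int_Ie\le C\mathcal L(I)+o(E)$. This is clear on involutive arcs. On the others, (12) controls $\int\xi_{m-1}^2$, the definition of $\mathcal L$ then controls $\int|\xi_0|$, and (3) controls the rest. By (11), it follows that $\sum_JE=O(N^{-k})$.

**Step 4: counting.** Let $n_J$ be $\sqrt N$ plus the number of switchings in $J$. Apply Lemma 3.2 on compact subintervals of the interior of $J$. Use part i) with $f=\eta$ on involutive arcs, and part ii) with $f=\kappa^*$ on the others. This gives
$$T_N'-\bar T\ge(1-o(1))\sum_J\frac{\Omega(J)^{k+1}}{n_J^k}-o(N^{-k}).\tag{14}$$
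Apply (7), and let the intervals $J$ exhaust $\Gamma\cap\{\eta>0,\ w>0\}$. Together with Section 4.1, this proves Theorem 1.1 ii).

For iii), suppose that along a subsequence a given interval $I$ contains $\pi N+o(N)$ switchings. Choose each $J$ inside or outside $I$. Then (14) yields
$$\Omega(\Gamma)^{k+1}\ge\frac{\Omega(I)^{k+1}}{\pi^k}+\frac{\Omega(\Gamma\setminus I)^{k+1}}{(1-\pi)^k},$$
with $0/0=0$. The equality case of (7) forces $\pi=\Omega(I)/\Omega(\Gamma)$. ∎

### 4.3. Examples

Consider the problem
$$\xi_0^{(m)}=u,\qquad \dot z=1+\xi_0-\kappa\,\xi_{m-1}^2,\qquad \xi_0\le0,\qquad z(0)=0,\qquad z(T)=z_f,$$
with $z_f$ large. Each case below has one boundary arc, of length $\ell$. On it $a=0$, $\beta=1$ and $\eta=H=q$, with $q$ constant.

**i) Odd $m\ge3$ and $\kappa\ge0$.** Start from the jet of $(t-1)^m/m!$. The control equal to 1 until $t=1$, and to 0 afterwards, maximizes $\dot z$ at every time, so it is the unique optimum. Let $\nu$ be the atom of $\mu$ at $t=1$. At time $1-y$,
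$$H_1=q\,(y^m/m!+\kappa y^2)-\nu\, y^{m-1}/(m-1)!\ge0 .$$
Thus $\nu\le Cq$, and (A₂) holds. We obtain
$$T_N-\bar T\sim K_m(0)\,\ell^{m+1}N^{-m}\quad(\kappa=0),\qquad T_N-\bar T\sim\frac{\kappa\,\ell^3}{12}N^{-2}\quad(\kappa>0).$$
An arbitrarily small nonlinearity therefore destroys the rate $N^{-m}$.

**ii) Even $m$ and $\kappa=0$.** Take $\bar\xi_0=-\big((2-t)_+^m-2(1-t)_+^m\big)/m!$, with its initial jet. The switching at $t=1$ forces the atom at $t=2$ to be $q/m$. This gives a multiplier, unique up to a factor. For $q=1$ and $T\ge2$,
$$z(T)-\bar z(T)=\int H_1(u-\bar u)+\int\xi_0\,d\mu\le0,$$
with equality only for $u=\bar u$. Again $T_N-\bar T\sim K_m(0)\ell^{m+1}N^{-m}$.

**iii) $m=2$ and $-3/2<\kappa\le0$.** Impose $\xi=(-1,0)$ at both ends. For $T>4$, use $u=1$ and then $u=-1$ for one time unit each, follow the boundary, and end symmetrically.

Every competitor $g=-\xi_0$ satisfies $\dot g^2\le2g$ and $\ddot g\ge-1$, so this trajectory minimizes $g$ pointwise. By (13), $\int(g-\frac32\dot g^2)\ge0$, with equality for this trajectory. Taking a convex combination of the two inequalities shows that it is the unique optimum. The two switchings between bang arcs determine the atoms of $\mu$ as multiples of $q$, so (A₂) holds. Hence
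$$T_N-\bar T\sim\Big(\frac18+\frac\kappa{12}\Big)\ell^3N^{-2}.$$

**Remark 4.1.** On arcs of order 2, Theorem 1.1 i) gives the necessary condition
$$(3+a)\,sH_{001}+(1+3a)H_{101}\ge0 .$$
Example iii) shows that it is sharp at $a=0$, where $H_{101}$ can be arbitrarily close to $-3H_{001}$. Legendre-type conditions that involve the control bounds were found by Dmitruk [5] for singular arcs. For the classical necessary conditions on boundary arcs, see [8].

## 5. Application to the electric vehicle

The car (1) starts from $j=v=0$ and must cover 100 m, subject to $|j|\le j_*$ and $|v|\le W$. We take the practical case of [4], namely $j_*=54/11$ (150 A), with $25/9\le W\le50/3$ (10 to 60 km/h). Put $A=\dot v$. On the constraint box, $|U|<0.94$, $D<0.87$ and $|D'|<0.07$. Hence $u\,\dot j\ge5$ and $u\,\dot A\ge5$ for $u=\pm1$.

The reference trajectory has the structure $\gamma_+\gamma_{c_1}\gamma_-\gamma_{c_3}$ found numerically in [4]:

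- It uses $u=1$ until $j=j_*$, at a time $t_1<0.06$.
- It keeps $j=j_*$ until the time $t_2$ at which it meets the orbit of $u=-1$ through $(v,A)=(W,0)$. Its speed is then $v_2>W-0.25$.
- It follows that orbit for less than 0.05 s and reaches $(W,0)$ at a time $t_3<4.4$.
- It keeps $v=W$, with the control $u_3=U(D(W),W)$, until it arrives at a time $\bar T\ge6$.

Define
$$w_1=\frac{\beta\,(W-\bar v)\,(1-\bar u^2)}{2W\,(j_*-D(\bar v))},\qquad P=\Big(\int_{t_1}^{t_2}\sqrt{w_1}\,dt\Big)^2,\qquad Q=\frac{\beta K_2(u_3)}{W}\,(\bar T-t_3)^3 .$$

**Theorem 5.1.** *For these parameters, $\bar T$ is the convexified minimum time, and*
$$T_N=\bar T+\frac PN+3\Big(\frac{P^2Q}4\Big)^{1/3}\frac1{N^{4/3}}+o(N^{-4/3}).$$
*Admissible two-mode controls with at most $N$ switchings that attain this expansion have $(2Q/P)^{1/3}N^{2/3}(1+o(1))$ switchings after $t_3$.*

*Proof.* **Comparison.** Let $\bar A(v)$ be $j_*-D(v)$ for $v\le v_2$, and the acceleration along $\gamma_-$ for $v_2\le v\le W$. Consider any admissible trajectory. Its duration $T$ is at least 6.

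On $[0,t_1]$, the pair $(\bar j-j,\bar v-v)$ solves a linear system whose first equation is driven by $\beta(1-u)\ge0$. Its homogeneous solution issued from $(1,0)$ keeps a positive first component for 0.06 s, hence a nonnegative second one. So $v\le\bar v$ on $[0,t_1]$.

Next, $A\le\bar A(v)$ for $t\le T-1$. For $v\le v_2$, this is the current bound. A trajectory above $\gamma_-$ in the $(v,A)$ plane stays above it, since $u=-1$ minimizes $dA/dv$. It would then reach $W$ with $A>0$ within 0.05 s, which is not admissible.

It follows that $v\le\bar v$ at all times, where $\bar v$ is extended by $W$. Therefore
$$W(T-\bar T)=\int_0^T(\bar v-v)\ge0.\tag{15}$$

Put $\rho(v)=(W-v)/\bar A(v)$ and $\Theta(v)=\int_v^W\rho$. The function $\Theta$ is decreasing and is $O((W-v)^{3/2})$. Differentiating $\Theta(v)$ and using $WT-100=\int_0^T(W-v)$, we get for $t\ge t_1$
$$W(T-\bar T)\ge\int_{t_1}^t\rho(v)\,(\bar A(v)-A)+\int_t^T(W-v)-\Theta(v(t)).\tag{16}$$
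Equality holds if $v=\bar v$ on $[0,t_1]$.

**Upper bound.** Let $n_2\sim(2Q/P)^{1/3}N^{2/3}$, and let $n_1=N-n_2-O(1)$ be even. Split $[t_1,t_2]$ into $n_1/2$ intervals with equal integrals of $\sqrt{w_1}$. Replace each piece of $\gamma_{c_1}$ by an arc $\gamma_-\gamma_+$ with the same end values of $(j,v)$.

For a piece of length $\ell$, the graph of $j_*-j$ is a triangle with base $\ell$ and slopes $\beta(1+\bar u)$ and $-\beta(1-\bar u)$, up to relative errors $O(1/N)$. This triangle has area $\beta(1-\bar u^2)\ell^2/4$. The pieces therefore contribute $WP/n_1+O(N^{-2})$ to (16).

Then follow $\gamma_-$ to $(W,0)$. The orbit of $u=1$ through $(W-\sigma,0)$, with $\sigma$ small, meets the orbit of $u=-1$ through $(W,0)$ twice. This gives admissible closed loops $\gamma_-\gamma_+\gamma_-$ of any small duration $2h$. On such a loop, the mean of $W-v$ is $\beta K_2(u_3)h^2(1+o(1))$.

Repeat the loop with $h=(\bar T-t_3)/n_2$ until arrival, which takes $n_2+O(1)$ switchings. By (16),
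$$T-\bar T=P/n_1+Q/n_2^2+o(N^{-4/3}),$$
and this equals the stated expression.

**Lower bound.** Take an admissible two-mode control with at most $N$ switchings and $T-\bar T=O(1/N)$. Let $n_1$ and $n_2$ count its switchings in $(t_1,t_2)$ and after $t_3$. By (15) and (2), $\bar v-v=O(N^{-2/3})$ and $j\to\bar j$ uniformly.

For a small fixed $\delta$, (15) provides $t\in[t_3,t_3+\delta]$ with $W-v(t)=O(1/N)$. Hence $\Theta(v(t))=O(N^{-3/2})$. With $g=j_*-j$, inequality (16) becomes
$$W(T-\bar T)\ge\int_{t_1}^{t_2}\rho(v)\,g+\int_{t_3+\delta}^{\bar T}(W-v)-O(N^{-3/2}).\tag{17}$$

In particular, $\int_{t_1}^{t_2}g=O(1/N)$. By (2), $g=O(N^{-1/2})$ on $[t_1,t_2]$, so every bang arc there has length $O(N^{-1/2})$. Cut $[t_1,t_2]$ at the switchings from $1$ to $-1$. This gives at most $n_1/2+2$ intervals. On each, $g$ lies above the triangle described before, up to a relative error $O(N^{-1/2})$. By the Cauchy–Schwarz inequality, the first integral in (17) is at least
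$$\big(1-O(N^{-1/2})\big)\frac{WP}{n_1+4}.$$

Put $n=n_2+\sqrt N$. Since $n_1+n_2\le N$, we have $1/(n_1+4)\ge1/N+n/N^2-O(N^{-3/2})$. Apply Lemma 3.2 i) to the second integral in (17), and let $\delta\to0$. We obtain
$$T-\bar T\ge\frac PN+\frac{Pn}{N^2}+\frac{Q-o(1)}{n^2}-o(N^{-4/3}).$$
The function $Py+Q/y^2$ has its unique minimum $3(P^2Q/4)^{1/3}$ at $y=(2Q/P)^{1/3}$. Setting $n=yN^{2/3}$ proves both assertions. ∎

**Remark 5.2.** At 50 km/h, numerical evaluation of these formulas gives $\bar T\approx8.75$ s, $P\approx37$ s and $Q\approx82$ s. The cruising phase takes almost two thirds of the time, yet it should receive only about $1.6\,N^{2/3}$ switchings. At $N=1000$, the term in $N^{-4/3}$ is still about a quarter of $P/N$.

## 6. Conclusion

Under (A₁)–(A₄), the exponent $k$ is determined by the orders of the boundary arcs and their Lie brackets. The limit of $N^k(T_N-\bar T)$ is an explicit integral along the extremal, so it can be evaluated from the output of the shooting methods of [4]. For the vehicle, in the range of Section 5, no switching strategy improves on either of the two correction terms of Theorem 5.1.

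Several cases are left open. We have not treated singular arcs, which occur in the minimum energy problem of [4], or boundary controls that saturate at a junction, as happens for larger speed bounds. When $w$ vanishes identically on $\Gamma$, Theorem 1.1 gives only $o(N^{-k})$.

## References

1. G. Alberti and S. Müller, A new approach to variational problems with multiple scales. *Comm. Pure Appl. Math.* 54 (1999).
2. V. F. Babenko, Approximations, widths and optimal quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. *Anal. Math.* 13 (1987).
3. M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, Regularization of chattering phenomena via bounded variation controls. arXiv:1303.5796.
4. O. Cots, Geometric and numerical methods for a state constrained minimum time control problem of an electric vehicle. *ESAIM: COCV* 23 (2017) 1715–1749; arXiv:1903.04048.
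5. A. V. Dmitruk, Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control, I and II. *Math. USSR Izv.* 28 (1987) and 31 (1988).
6. G. Glaeser, Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13 (1963).
7. A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer (1995).
8. H. Maurer, On optimal control problems with bounded state variables and control appearing linearly. *SIAM J. Control Optim.* 15 (1977).
9. A. Pinkus, On $n$-widths of periodic functions. *J. Analyse Math.* 35 (1979).
10. S. Sager, H. G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control. *Math. Program.* 133 (2012).
11. S. Sager, M. Claeys and F. Messine, Efficient upper and lower bounds for global mixed-integer optimal control. *J. Global Optim.* 61 (2015).
12. S. Sager and C. Zeile, On mixed-integer optimal control with constrained total variation of the integer control. *Comput. Optim. Appl.* 78 (2021).
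13. Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin and S. He, Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675.
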